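# Constraint-Based Lambek Calculi with Integrated Models: Completeness and Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörre and Manandhar proved their layered Lambek calculi complete for string models that respect only the entailment order of the base logic. They noted that completeness can fail when base formulae keep their own meaning. We prove completeness for *integrated* models, in which a string satisfies either no base formula or exactly those true at some point of a base model. The result covers the product-free calculi NL, NLP, L and LP over every base logic, which remains a black box for entailment between finite sets of formulae. The earlier theorem is a special case. If the black box is effective, validity is decidable for NL and NLP. For L, with primitive types allowed beside the formulae of an effective base logic whose entailment order is connected, we obtain a dichotomy. Validity is decidable exactly if no finite set of base formulae is inconsistent, or every entailment reduces to one premise and at most one conclusion. Over conjunctive feature logic, validity is undecidable for both L and LP.

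## 1 Background

In a constraint-based categorial grammar the basic categories are formulae of a *base logic*, such as feature logic. Two things may be asked of a semantics for such a grammar.

1. The slashes should denote residuals of the operation that joins strings.
2. Base formulae should mean what they mean in the base logic. A conjunction should denote an intersection, a disjunction a union, and a contradiction the empty set.

Dörre and Manandhar [7] meet the first demand and part of the second: if $\phi$ entails $\psi$, their models make $[\![\phi]\!]$ a subset of $[\![\psi]\!]$. Their Theorem 3 says that Lambek's rules, with base entailments as axioms, are complete for these models. In their footnote 2 they consider the full second demand and observe that FALSE then destroys completeness. The fibred semantics of [6] has a different aim, namely to model unification.

Later work mostly lets the additional connectives take scope over slashes. The product-free calculus with intersection is complete for string models [3], also with permutation [9]. With union it is incomplete, and with intersection and the unit, validity is undecidable [9]. With Boolean connectives the associative calculus is undecidable [11], and a weak negation already suffices for this [8]. Nonlogical axioms containing slashes also give undecidability [4]. None of these undecidability results concerns the layered language, where constraints occur only inside basic types.

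Here we give a cut-free calculus that meets both demands for an arbitrary base logic (Theorem 4). The completeness and cut elimination theorems of [7] are its simplest instance. We then ask when the resulting logic is decidable. For effective base logics, and with the terms defined in Sections 3.1 and 4.1, the answers are these.

| Calculus | Base logics | Validity is decidable |
|---|---|---|
| NL, NLP | all | always (Theorem 6) |
| L | connected | iff clash-free or unary (Theorem 7) |
| L, LP | conjunctive and wide | iff clash-free (Theorem 11) |

Section 2 presents sequents that the calculus of [7] misses. Section 3 contains the completeness theorem and the decidable cases, and Section 4 the undecidable ones. Section 5 discusses what remains open.

## 2 Double Readings

Let $t$ be the feature term $cat{:}np$, and put $p=t\,\&\,case{:}acc$ and $q=t\,\&\,num{:}sg$. Consider

$$p/t\odot t\odot t\backslash q\Rightarrow p\,\&\,q.\tag{1}$$

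A string $xyz$ matching the antecedent has two readings. As $x(yz)$ it has type $p$, and as $(xy)z$ it has type $q$. So (1) holds in associative models in which $\&$ is intersection. It is not derivable in [7], since a cut-free derivation would need one of $p,q,t$ to entail $p\,\&\,q$. The antecedent is the diamond construction of Lambek [14] and Pentus [19], which is used in a similar way in [9].

Now take $q=t\,\&\,case{:}dat$ instead. The two readings clash, so the three antecedent types cannot all be inhabited. Every sequent with these three among its antecedent formulae is then valid, whatever their order. A complete calculus must therefore take account of strings that are not parts of the goal.

Disjunction raises a further issue. For propositional variables $p,q,s$, the sequent

$$(s/p)/q\odot(p\vee q)\odot(p\wedge q)\Rightarrow s\tag{2}$$

holds in commutative and associative models. If the second string has type $q$, the functor takes it first. Otherwise the functor takes it last. No single Lambek derivation covers both cases.

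## 3 Lambek calculi with integrated models

### 3.1 Syntax and semantics

As in [7], a base logic BL has a countable set $\mathcal{BF}$ of formulae and a class of models, each of which assigns a set of points to every formula. The *basic types* are the base formulae together with countably many unconstrained *primitive types*. Types are built from them by $/$ and $\backslash$. G-terms are built from types by $\odot$ and are never empty.

A *string model* consists of a nonempty set $W$, a binary operation on $W$, and a set $[\![b]\!]\subseteq W$ for each basic type $b$. We put

$$[\![A/B]\!]=\{x\mid x[\![B]\!]\subseteq[\![A]\!]\},\qquad [\![B\backslash A]\!]=\{x\mid [\![B]\!]x\subseteq[\![A]\!]\},\qquad [\![U\odot V]\!]=[\![U]\!][\![V]\!].$$

The operation is arbitrary for NL, commutative for NLP, associative for L, and both for LP. G-terms are identified according to the same laws.

**Definition 1** A *profile* is a set of basic types whose intersection with $\mathcal{BF}$ is either empty or the set of formulae true at some point of some base model. A string model is *integrated* if $\{b\mid w\in[\![b]\!]\}$ is a profile for every $w\in W$. A sequent $U\Rightarrow C$ is *valid* if $[\![U]\!]\subseteq[\![C]\!]$ in all integrated models.

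Footnote 2 of [7] takes the points of one base model to be strings. We let strings carry points instead, so that many strings may bear the same description. For propositional formulae built with $\wedge$, $\vee$ and FALSE, the two definitions give the same models.

For finite sets of basic types, write $\Phi\models\Psi$ if every profile that includes $\Phi$ meets $\Psi$. This holds iff $\Phi$ and $\Psi$ share a primitive type or $\Phi\cap\mathcal{BF}\models\Psi\cap\mathcal{BF}$. The relation $\models$ is our black box. We call $\Phi$ *inconsistent* if $\Phi\models\emptyset$.

**Definition 2** The base logic is

- *effective* if $\mathcal{BF}$ is effectively enumerable and $\models$ is decidable;
- *clash-free* if no finite set is inconsistent;
- *convex* if $\Phi\models\Psi$ implies that $\Phi$ is inconsistent or entails a single member of $\Psi$;
- *unary* if $\Phi\models\Psi$ implies that some single member of $\Phi$ is inconsistent or entails a single member of $\Psi$;
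- *connected* if any two base formulae are linked by a finite chain of entailments between base formulae, taken in either direction.

Every base logic with conjunction, disjunction, TRUE or FALSE is connected.

The setting of [7] is recovered as follows. Given a subtype preorder, take the base logic with one model, whose points are the upward closed sets of types, a type being true at the sets that contain it. This logic is unary and clash-free. Its integrated models are the models of [7].

### 3.2 Gentzen calculi

Fix a goal sequent $\Gamma=(U_0\Rightarrow C_0)$. Let $F$ be the set of its subformulae, counting basic types as indivisible, and let $F_0$ be the set of basic types in $F$. Let $\mathcal P$ be the set of intersections of profiles with $F_0$. Then $\emptyset\in\mathcal P$, and a set $\pi\subseteq F_0$ lies in $\mathcal P$ iff $\pi\not\models F_0\setminus\pi$.

To distinguish cases on strings we need labels, as in [10, 23]. *Names* and *phrases* are generated together.

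1. Each formula occurrence in $U_0$ has an *initial name*, whose type is that formula.
2. A phrase is a G-term built from names. We write $uv$ for $u\odot v$.
3. For each phrase $u$ and each $C\in F$ of the form $A/B$ or $B\backslash A$, there is a new name $c(u,C)$ of type $B$.

By the names *of* a phrase we mean its leaves. Labelled antecedents are G-terms of items $u{:}A$, with $u$ a phrase and $A\in F$. Deleting the types from such an antecedent $U$ leaves a phrase $|U|$. Conversely, $\hat u$ is obtained by attaching to each name of $u$ its type. The initial names form a phrase $u_0$, and $\hat u_0\Rightarrow C_0$ is the labelled goal.

A *store* is a set of assumptions of the forms $\mathrm{prof}(u,\pi)$, $\mathrm{inh}(B)$ and $\mathrm{emp}(B)$, where $\pi\in\mathcal P$ and $B\in F$. They say that $u$ has profile $\pi$ on $F_0$, that $B$ is inhabited, and that $B$ is empty. We write $\sigma\vdash U\Rightarrow C$ for derivability from the store $\sigma$ by the following rules.

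$$(Ax)\quad u{:}b\Rightarrow b'\qquad\text{if } b\models b',\text{ or if some }\mathrm{prof}(u,\pi)\in\sigma\text{ has } b\notin\pi\text{ or } b'\in\pi$$

$$(Emp)\quad U\Rightarrow A/B\quad\text{and}\quad U\Rightarrow B\backslash A\qquad\text{if }\mathrm{emp}(B)\in\sigma$$

$$(/L)\ \frac{V\Rightarrow B\qquad U[u|V|{:}A]\Rightarrow C}{U[u{:}A/B\odot V]\Rightarrow C}\qquad\quad(/R)\ \frac{U\odot c(|U|,A/B){:}B\Rightarrow A}{U\Rightarrow A/B}$$

$$(\backslash L)\ \frac{V\Rightarrow B\qquad U[|V|u{:}A]\Rightarrow C}{U[V\odot u{:}B\backslash A]\Rightarrow C}\qquad\quad(\backslash R)\ \frac{c(|U|,B\backslash A){:}B\odot U\Rightarrow A}{U\Rightarrow B\backslash A}$$

A phrase is *real* for $\sigma$ if each of its names is initial or has a type $B$ with $\mathrm{inh}(B)\in\sigma$.

**Definition 3** The *closed* stores are defined inductively. A store $\sigma$ is closed if one of the following holds.

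- *(Goal)* $\sigma\vdash\hat u_0\Rightarrow C_0$.
- *(Clash)* $\sigma\vdash\hat u\Rightarrow b$ for some real $u$ with $\mathrm{prof}(u,\pi)\in\sigma$ and $b\in F_0\setminus\pi$.
- *(Prof)* For some $u$, all the stores $\sigma\cup\{\mathrm{prof}(u,\pi)\}$ with $\pi\in\mathcal P$ are closed.
- *(Inh)* For some $B$, both $\sigma\cup\{\mathrm{inh}(B)\}$ and $\sigma\cup\{\mathrm{emp}(B)\}$ are closed.

The goal $\Gamma$ is *provable* if the empty store is closed.

For convex base logics we shall use two further rules, where $k\ge1$.

- *(Meet)* From $U\Rightarrow b_1,\dots,U\Rightarrow b_k$ derive $U\Rightarrow b$, if $b_1,\dots,b_k\models b$.
- *(Clash′)* A store $\sigma$ is closed if there are a real $u$ and an inconsistent set $\{b_1,\dots,b_k\}$ with $\sigma\vdash\hat u\Rightarrow b_i$ for all $i$.

### 3.3 Soundness and completeness

**Theorem 4** *For each of* NL, NLP, L, LP *and every base logic, $\Gamma$ is valid iff it is provable. Moreover:*

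*(a) If* BL *is clash-free, Goal and Prof are the only closure rules needed.*

*(b) If* BL *is convex, Prof and Clash may be replaced by Meet and Clash′.*

*(c) If* BL *is unary, then in (b) Meet may be omitted and Clash′ restricted to $k=1$. If it is also clash-free, $\Gamma$ is valid iff $\emptyset\vdash\hat u_0\Rightarrow C_0$.*

In (b) and (c) no side condition mentions a label, so labels can be erased. The last claim is then the completeness of the cut-free calculi of [7]. Since Cut is sound, it gives their Theorems 3 and 7.

All parts rest on one construction. It combines the canonical model of [3, 7] with Okada's method of semantic cut elimination (see [17]). Given a store $\sigma$, let $W_\sigma$ consist of the phrases each of whose names is initial or has a type $B$ with $\mathrm{emp}(B)\notin\sigma$. Put

$$\delta(u)=\{b\in F_0\mid\sigma\vdash\hat u\Rightarrow b\}.$$

**Lemma 5** *Let $\vdash$ be taken with or without Meet. If $\Gamma$ is valid and $\delta(u)\in\mathcal P$ for all $u\in W_\sigma$, then $\sigma\vdash\hat u_0\Rightarrow C_0$.*

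PROOF. Give each $u\in W_\sigma$ a profile whose intersection with $F_0$ is $\delta(u)$. This defines an integrated model on $W_\sigma$. Say that $u$ *stands for* $A$ if $\sigma\vdash U[u{:}A]\Rightarrow C$ implies $\sigma\vdash U[\hat u]\Rightarrow C$ for all $U[\ ]$ and $C$. Every name stands for its type. We show by induction on $A\in F$ that, for $u\in W_\sigma$,

1. if $u$ stands for $A$, then $u\in[\![A]\!]$;
2. if $u\in[\![A]\!]$, then $\sigma\vdash\hat u\Rightarrow A$.

For basic $A$, claim 1 follows from the axiom $u{:}A\Rightarrow A$, and claim 2 holds by definition. We treat $A/B$, the other slash being symmetric.

Suppose $u$ stands for $A/B$, and let $v\in[\![B]\!]$. Then $\hat v\Rightarrow B$ is derivable. From $U[uv{:}A]\Rightarrow C$ we get $U[u{:}A/B\odot\hat v]\Rightarrow C$ by $/L$, and hence $U[\hat u\odot\hat v]\Rightarrow C$. So $uv$ stands for $A$ and lies in $[\![A]\!]$. This proves claim 1.

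Suppose $u\in[\![A/B]\!]$. If $\mathrm{emp}(B)\in\sigma$, use *Emp*. Otherwise $c=c(u,A/B)$ belongs to $W_\sigma$, and it lies in $[\![B]\!]$ by claim 1. Hence $uc\in[\![A]\!]$, so $\hat u\odot c{:}B\Rightarrow A$ is derivable, and $/R$ gives claim 2.

By claim 1, $u_0\in[\![U_0]\!]\subseteq[\![C_0]\!]$. Now apply claim 2. □

**Proof of Theorem 4.** *Soundness.* Take an integrated countermodel to $\Gamma$. We define a homomorphism $\iota$ from phrases to its strings. Send the initial names to members of their types so that $\iota(u_0)\notin[\![C_0]\!]$. Recursively, send $c(u,A/B)$ to some $y\in[\![B]\!]$ with $\iota(u)y\notin[\![A]\!]$, if there is one. Failing that, send it to any member of $[\![B]\!]$, or to any string if $[\![B]\!]$ is empty. Treat $c(u,B\backslash A)$ symmetrically.

Let $\sigma^*$ be the set of assumptions that are true under $\iota$. Call an item $u{:}A$ true if $\iota(u)\in[\![A]\!]$. Call $U\Rightarrow C$ *correct* if $\iota(|U|)\in[\![C]\!]$ or some item of $U$ is false.

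Every sequent derivable from $\sigma^*$ is correct. For *Ax*, *Emp* and *Meet* this is immediate. For $/L$, suppose the items of the conclusion are true. The left premise makes $u|V|{:}A$ true, and the right premise has the same phrase as the conclusion. For $/R$, if the conclusion is incorrect, then the choice of $\iota(c(|U|,A/B))$ makes the premise incorrect. The rules for $\backslash$ are symmetric.

If $u$ is real for $\sigma^*$, all items of $\hat u$ are true. Thus *Goal*, *Clash* and *Clash′* close no subset of $\sigma^*$. Applied to such a subset, *Prof* and *Inh* always have a premise that is again a subset of $\sigma^*$. By induction no subset of $\sigma^*$ is closed. In particular, the empty store is not.

*Completeness.* Let $\Gamma$ be valid. We use the following observation about derivations without *Meet*.

(∗) In a derivation of $\hat u\Rightarrow b$ with $b$ basic, following the right premises of the left rules leads to an axiom $u{:}b_0\Rightarrow b$. If $u{:}b_0\Rightarrow b'$ is also an axiom, then replacing the succedent along this branch gives a derivation of $\hat u\Rightarrow b'$.

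Suppose the empty store is not closed. Enumerate all phrases and all members of $F$. By *Prof* and *Inh* we can add one assumption about each in turn without reaching a closed store. Let $\sigma$ be the union, and let $\pi_u$ be the set it assigns to $u$. Then $W_\sigma$ is the set of real phrases. Each application of *Goal* or *Clash* needs only finitely many assumptions, so neither applies to $\sigma$. Hence $\delta(u)\subseteq\pi_u$ for $u\in W_\sigma$. If $\delta(u)\neq\emptyset$, then (∗) gives $\pi_u\subseteq\delta(u)$. So $\delta(u)$ is $\emptyset$ or $\pi_u$, and both lie in $\mathcal P$. By Lemma 5, *Goal* applies after all, a contradiction.

(a) Let $\sigma$ consist of one assumption $\mathrm{prof}(u,\pi_u)$ for each phrase $u$. If $\delta(u)\subseteq\pi_u$, then $\delta(u)$ is $\emptyset$ or $\pi_u$ as before. Otherwise take $b\in\delta(u)\setminus\pi_u$. The axiom in (∗) must have $b_0\notin\pi_u$, so $\delta(u)=F_0$. This set lies in $\mathcal P$ because BL is clash-free. By Lemma 5, every such $\sigma$ derives the goal.

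Only finitely many sequents are reachable from the goal by applying slash rules backwards, since each premise has fewer slashes than its conclusion. Only assumptions about the phrases of these sequents can be used. Apply *Prof* to these phrases and finish each case by *Goal*.

(b) If the empty store is not closed, *Inh* gives a store $\sigma$ that is not closed and contains exactly one assumption about each $B\in F$. Let $u\in W_\sigma$. The set $\delta(u)$ is consistent by *Clash′*. By *Meet* it contains all its consequences in $F_0$. Convexity gives $\delta(u)\not\models F_0\setminus\delta(u)$, that is, $\delta(u)\in\mathcal P$. Lemma 5 yields a contradiction.

(c) Argue as in (b). Now $\delta(u)$ has no inconsistent member, and by (∗) it contains every consequence in $F_0$ of any single member. As BL is unary, $\delta(u)\in\mathcal P$. If BL is also clash-free, this reasoning applies directly to $\sigma=\emptyset$. □

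### 3.4 Decidable cases

For an effective base logic, Theorem 4 shows that validity is recursively enumerable. Often more is true.

**Theorem 6** *Let* BL *be effective. Validity is decidable*

1. *for all four calculi, if* BL *is clash-free;*
2. *for* NL *and* NLP, *with no further condition;*
3. *for* L, *if* BL *is unary.*

(The proof is in the appendix.)

Part 1 covers the base logic of Bayer and Johnson [2], whose formulae are built with $\wedge$ and $\vee$. Part 3 covers a subtype hierarchy extended by FALSE. So the obstacle named in [7] can, taken alone, be removed without losing decidability for L.

## 4 The choice of base logic

For L over connected base logics there are no other decidable cases.

**Theorem 7 (Dichotomy)** *Let* BL *be effective and connected. Validity for* L *is decidable if* BL *is clash-free or unary. Otherwise it is $\Sigma^0_1$-complete, already for sequents over a fixed finite set of base formulae and six primitive types.*

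For example, a base logic consisting of one category and two consistent but mutually exclusive subcategories gives an undecidable logic.

In this section all models are associative, and we often write $A$ for $[\![A]\!]$. An antecedent can force each of several types to be inhabited, but the layered language has no connective that gives two complex types a common inhabitant. We obtain one by iterating the diamond construction of [14, 19].

**Lemma 8** *Let $\mathcal A$ be a finite nonempty set of types, with some pairs $A\le A'$ marked so that they form a connected undirected graph on $\mathcal A$. One can compute a finite set $\mathcal Z$ of types, built from members of $\mathcal A$ by slashes, with the following property. In every associative model in which the marked pairs are inclusions and all types in $\mathcal Z$ are inhabited, the types in $\mathcal A$ have a common inhabitant.*

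PROOF. List $\mathcal A$ as $A_1,\dots,A_n$ so that each $A_j$ with $j>1$ is adjacent to an earlier $A_i$. We define types $K_j$ and, in any such model, possibly empty products $x_j$ with

$$x_jK_j\subseteq A_1\cap\dots\cap A_j .$$

Let $K_1=A_1$, with $x_1$ empty. If $A_i\le A_j$ is marked, let $K_j=K_{j-1}$ and $x_j=x_{j-1}$.

Otherwise $A_j\le A_i$ is marked. Put $K_{j-1}/A_i$ and $A_i$ into $\mathcal Z$, and choose inhabitants $\alpha$ and $\gamma$ of these two types. Let $K_j=A_i\backslash A_j$ and $x_j=x_{j-1}\alpha\gamma$. Take $\beta\in K_j$. Then $\gamma\beta\in A_j\subseteq A_i$, so $\alpha\gamma\beta\in K_{j-1}$ and $x_j\beta\in A_1\cap\dots\cap A_{j-1}$. Also $\alpha\gamma\in K_{j-1}$, so $x_j\in A_i$ and $x_j\beta\in A_j$.

Finally put $K_n$ into $\mathcal Z$. □

Our reductions pass through a problem that does not mention the base logic.

**Definition 9** A *specification* consists of a finite set of symbols with two distinguished members $S_1,S_2$, finitely many clauses $X\to Z$ (unary) or $X\wedge Y\to Z$ (binary), and a finite set $\mathcal N$ of types over the symbols. A *solution* is an associative string model for the symbols in which the clauses hold as inclusions and all types in $\mathcal N$ are inhabited. It is *separating* if $S_1\cap S_2=\emptyset$.

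**Lemma 10** *(a) From an instance of Post's correspondence problem one can compute a specification with only unary clauses such that the following holds. If the instance has a match, no solution is separating. If it has none, there is a separating solution over a group in which all subformulae of $\mathcal N$ are inhabited.*

*(b) From a two-counter machine one can compute a specification that has a commutative separating solution iff the machine, started with zero counters, does not halt.*

(The proof is in the appendix.) The existence of a match, for instances with nonempty words, and this halting problem are both $\Sigma^0_1$-complete [20, 16].

**Proof of Theorem 7.** By Theorem 6 we may assume that BL is neither clash-free nor unary. Take the specification of Lemma 10(a). Using primitive types $f,s,p,q,y,r$, we construct a sequent that is valid iff there is a match.

*Step 1: an empty type.* Enlarge a finite inconsistent set of base formulae to a finite set that is connected under entailment. Lemma 8 gives a set $\mathcal Z$ whose members cannot all be inhabited in an integrated model. Hence the types $K/f$, for $K\in\mathcal Z$, are all inhabited iff $f$ is empty. In that case $\top:=f/f$ denotes $W$, and $f/A$ is inhabited iff $A$ is empty. (A similar use of zero occurs in [13].)

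*Step 2: a disjointness test.* Choose an entailment $\Phi\models\Psi$ that violates unarity and from which no formula can be deleted. It involves only base formulae, and $\Phi\neq\emptyset$ because the empty set is a profile. There are two cases, each with $k\ge2$.

- (I) $\Phi=\{\phi_1,\dots,\phi_k\}$. Put $D_j=\phi_j$ and $\mathcal E=\Psi$.
- (II) $\Phi=\{\phi\}$ and $\Psi=\{\psi_1,\dots,\psi_k\}$. Put $D_j=s/\psi_j$ and $\mathcal E=\{s/\phi\}$.

In either case, if all types in $\mathcal E$ are empty in an integrated model, then $D_1\cap\dots\cap D_k=\emptyset$.

*Step 3: symbols as types.* Let the symbols be $X_1,\dots,X_m$, and let $\preceq$ be the preorder generated by the clauses. With brackets associating to the left, put

$$X_i^*=y/t_{im}/\cdots/t_{i1},\qquad t_{ij}=\begin{cases}q/(p\backslash q)&\text{if }X_i\preceq X_j,\\ p&\text{otherwise.}\end{cases}$$

Thus $X_i^*$ denotes $\{z\mid z\,t_{i1}\cdots t_{im}\subseteq y\}$. Every model has $p\subseteq q/(p\backslash q)$. So $X_i\preceq X_h$ implies $t_{hj}\subseteq t_{ij}$ for all $j$, and hence $X_i^*\subseteq X_h^*$. Let $\mathcal N^*$ be the result of substituting $X_i^*$ for $X_i$ in $\mathcal N$.

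*Step 4: the sequent.* Put $R=r/\top$, $Q_1=S_1^*$, and $Q_j=S_2^*$ for $2\le j\le k$. The succedent is $f$. The antecedent lists, in any order, the types in $\mathcal N^*$ and the types

$$K/f\ \ (K\in\mathcal Z),\qquad f/A\ \ (A\in\mathcal E),\qquad R,\qquad R\backslash((Q_j\backslash D_j)/\top)\ \ (1\le j\le k).$$

Suppose an integrated model refutes this sequent. Then all the listed types are inhabited. So $f$ and the members of $\mathcal E$ are empty, and $X\mapsto X^*$ is a solution. Choose $\rho\in R$ and inhabitants $\beta_1,\dots,\beta_k$ of the last $k$ types. Since $RW\subseteq R$, we have $\rho\beta_1\cdots\beta_j\in(Q_j\backslash D_j)/\top$. Hence $d=\rho\beta_1\cdots\beta_k\rho$ lies in every $Q_j\backslash D_j$. Any $w\in S_1^*\cap S_2^*$ would give $wd\in D_1\cap\dots\cap D_k$, contrary to Step 2. So the solution is separating, and there is no match.

Conversely, suppose there is no match. Take the solution over a group $G$ given by Lemma 10(a). Let $W$ be the free product of the monoid $G$ with the free monoid on three letters $e_0,e_1,\#$. Its elements have unique normal forms $g_0a_1g_1\cdots a_ng_n$, with $g_i\in G$ and letters $a_i$. Put

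$$f=\emptyset,\qquad p=\{e_0\},\qquad q=\{e_0,e_1\},\qquad r=\#W,$$

$$y=\{g\,e_{n_1}\cdots e_{n_m}\mid g\in G,\text{ and } g\in X_j\text{ whenever } n_j=1\}.$$

Then $p\backslash q=\{1\}$ and $q/(p\backslash q)=\{e_0,e_1\}$. It follows that $X_i^*$ is the intersection of the $X_j$ with $X_i\preceq X_j$, which is $X_i$. The set $W\setminus G$ is an ideal. Therefore a residual of subsets of $G$ with nonempty denominator is the same in $W$ as in $G$, and all types in $\mathcal N^*$ are inhabited.

The sets $J_1=S_1\#W$ and $J_2=S_2\#W$ are disjoint. We interpret the base formulae by profiles whose existence follows from the minimality in Step 2. Strings not mentioned satisfy no base formula.

- (I) On $J_1$ use a profile that includes $\Phi\setminus\{\phi_2\}$ and avoids $\Psi$. On $J_2$ use one that includes $\Phi\setminus\{\phi_1\}$ and avoids $\Psi$.
- (II) At $e_0$ use a profile that contains $\phi$ and avoids $\Psi\setminus\{\psi_1\}$. At $e_1$ use one that contains $\phi$ and avoids $\Psi\setminus\{\psi_2\}$. Put $s=J_1e_0\cup J_2e_1$. Then $s/\phi=J_1\cap J_2=\emptyset$.

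In both cases the model is integrated, the members of $\mathcal E$ are empty, $J_1\subseteq D_1$, and $J_2\subseteq D_j$ for $j\ge2$. Since $R=\#W$, each type $R\backslash((Q_j\backslash D_j)/\top)$ denotes $W$. Thus the antecedent is inhabited, while the succedent is empty. □

### 4.1 Feature logic and other conjunctive logics

Call BL *conjunctive* if any two formulae have a conjunction in BL. Call it *wide* if for every $n$ there are $n$ formulae none of which is entailed by the others taken together. For these logics we can treat LP as well, and primitive types are unnecessary.

**Theorem 11** *Let* BL *be effective, conjunctive and wide. For both* L *and* LP, *validity is decidable if* BL *is clash-free. Otherwise it is $\Sigma^0_1$-complete, already for sequents without primitive types.*

PROOF. By Theorem 6 we may assume that some finite set is inconsistent. Let $\bot$ be its conjunction. Given a specification, let $\mathcal C$ be the family of sets of symbols that are closed under its clauses. Find formulae $v_c$, for $c\in\mathcal C$, none of which is entailed by the others. Put

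$$X^*=\bigwedge\{v_c\mid c\in\mathcal C,\ X\notin c\}.$$

The conjunction is nonempty because $\emptyset\in\mathcal C$. All these formulae can be found by search, using the black box. For a clause $X\wedge Y\to Z$, every $c$ that omits $Z$ omits $X$ or $Y$, so $X^*,Y^*\models Z^*$. Unary clauses are the case $X=Y$.

Consider the sequent with succedent $\bot$ whose antecedent lists the types in $\mathcal N^*$ and the type $\bot/(S_1^*\wedge S_2^*)$. In any countermodel, $X\mapsto X^*$ is a separating solution.

Conversely, take a separating solution. For a string $w$ let $c(w)=\{X\mid w\in X\}\in\mathcal C$. Give $w$ a profile that omits $v_{c(w)}$ and contains every other $v_c$. Then $w\in X^*$ iff $w\in X$, so we have a countermodel on the same semigroup. Now apply Lemma 10(a) for L and Lemma 10(b) for LP. □

Consider the closed terms of the feature logic in [7, Section 4.1], with infinitely many features. This logic is effective and conjunctive, and it contains $\bot$. The terms $f_1{:}a,\dots,f_n{:}a$ show that it is wide. It is also convex, because a consistent conjunction has a most general feature structure, which satisfies only the terms that the conjunction entails [22].

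So Theorem 4(b) gives a complete calculus without labels, whose black box tests only subsumption and consistency. Validity is decidable for NL and NLP, and $\Sigma^0_1$-complete for L and LP.

## 5 Discussion

The clash rules inspect arbitrarily long phrases that do not occur in the goal. Theorems 7 and 11 show that some such feature is unavoidable: in their undecidable cases, no sound and complete calculus has an effective, terminating proof search.

The results also bear on grammar design. Bayer and Johnson [2] argue from coordination data that values such as accusative and dative should not be mutually inconsistent. For L and LP over effective, wide, conjunctive base logics, the absence of inconsistencies is exactly the condition for integrated validity to be decidable.

The classification is not exhaustive. For L we have not classified the disconnected base logics, and the lower bound in Theorem 7 uses primitive types. For LP we have not settled the base logics that have clashes but are not both conjunctive and wide. As in [7], the product connective is not treated.

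## 6 Conclusion

Base formulae can keep their own meaning in a layered Lambek calculus without loss of completeness, and the base logic can remain a black box. It suffices to add case distinctions and a treatment of empty types to Lambek's rules. Over effective base logics the nonassociative calculi stay decidable. Over effective connected ones, L stays decidable precisely in the clash-free and the unary cases.

## Appendix

### Proof of Theorem 6

**Part 1.** The proof of Theorem 4(a) reduces validity to finitely many finite proof searches.

**Part 2.** We use a standard argument with finite sets of subformulae. Decidability over Boolean residuated algebras is known [5]; here the operation must in addition be a total function on strings.

A *state* is a set $s\subseteq F$ with $s\cap F_0\in\mathcal P$. A triple $(s,t,r)$ of states *fits* if $A\in r$ whenever $A/B\in s$ and $B\in t$, and whenever $B\in s$ and $B\backslash A\in t$. For NLP we require the same with $s$ and $t$ exchanged. A set $S$ of states is *adequate* if the following hold.

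1. For all $s,t\in S$ there is $r\in S$ such that $(s,t,r)$ fits.
2. For $s\in S$ and $A/B\in F\setminus s$ there are $t,r\in S$ such that $(s,t,r)$ fits, $B\in t$ and $A\notin r$. The mirror condition holds for $B\backslash A$.
3. The nodes of $U_0$ can be given states in $S$ so that each leaf contains its formula, the triple at each inner node fits, and the root omits $C_0$.

We claim that $\Gamma$ is invalid iff an adequate set exists. This suffices, as there are finitely many candidates.

In a countermodel, the sets $\{A\in F\mid w\in[\![A]\!]\}$ form an adequate set. Conversely, let $S$ be adequate. Assign states in $S$ to all phrases by recursion on their construction.

- Subphrases of $u_0$ get the states in condition 3.
- If the state of $u$ omits $A/B$, choose $t,r$ by condition 2. Give $t$ to $c=c(u,A/B)$ and $r$ to $uc$. Proceed symmetrically for $B\backslash A$.
- Other names get arbitrary states in $S$, and other products get fitting states by condition 1.

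These instructions do not conflict. Indeed $u_0$ has only initial names, and $v=c(u,C)$ and $u=c(v,C')$ cannot both hold. Give each phrase a profile that agrees with its state on $F_0$. By induction on $A\in F$, a phrase lies in $[\![A]\!]$ iff its state contains $A$. For a slash, fitting gives "if" and the chosen names give "only if". Hence $u_0$ refutes $\Gamma$.

**Part 3.** Fix $E\subseteq F$, and let $\sigma_E=\{\mathrm{emp}(B)\mid B\in E\}$. We compile the axioms into the types, extending the method of [7, Theorem 9]. Let $t$ be a fresh primitive type and put $\top=t/t$. For $A\in F$ define finite sets of types $A^-$ and $A^+$ by

$$b^-=\{b'\in F_0\mid b\models b'\}\cup\{\top\},\qquad b^+=\{b\},$$

$$(A/B)^-=\{A'/B'\mid A'\in A^-,\ B'\in B^+\}\cup\{\top\},$$

$$(A/B)^+=\{A'/B'\mid A'\in A^+,\ B'\in B^-\}\cup\{\top\mid B\in E\},$$

and likewise for $\backslash$. A *variant* of a sequent over $F$ replaces each antecedent formula $A$ by a member of $A^-$ and the succedent $C$ by a member of $C^+$. Call the sequent *$E$-good* if some variant is derivable in the ordinary Lambek calculus, with the basic types read as unrelated atoms. We need two facts.

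(i) A sequent derivable from $\sigma_E$ without *Meet* is $E$-good once its labels are erased. For *Ax* use the variant $b'\Rightarrow b'$. For *Emp* use $\top\odot\dots\odot\top\Rightarrow\top$. A slash rule applied to variants of its premises yields a variant of its conclusion.

(ii) An $E$-good sequent holds in every integrated model in which the members of $E$ are empty. To see this, interpret $t$, and hence $\top$, as $W$. By induction, $A\subseteq A'$ for $A'\in A^-$ and $A'\subseteq A$ for $A'\in A^+$.

We claim that $\Gamma$ is invalid iff there is a set $E\subseteq F$, containing no antecedent formula of $\Gamma$, such that

- $\Gamma$ is not $E$-good, and
- no sequent $U\Rightarrow b$ is $E$-good, where $U$ is built from $F\setminus E$ and $b\in F_0$ is inconsistent.

Given a countermodel, let $E$ be the set of its empty types in $F$ and use (ii). Conversely, given $E$, take $\sigma=\sigma_E$. By (i) the goal is not derivable, and for $u\in W_\sigma$ the set $\delta(u)$ has no inconsistent member. By (∗) and unarity, $\delta(u)\in\mathcal P$. So $\Gamma$ is invalid by Lemma 5.

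The first condition is decidable by proof search. For each $b$, the second says that a certain Lambek grammar generates the empty language. This grammar has goal type $b$ and one terminal, which is assigned all types in the sets $A^-$ with $A\in F\setminus E$. By Pentus's theorem [18], every Lambek grammar can be effectively converted into an equivalent context-free grammar. Hence this condition is decidable too. □

### Proof of Lemma 10

A *move system* has symbols and clauses as in Definition 9, a start symbol $O$, and disjoint finite sets of left and right letters. It has finitely many *moves*, of the form $\ell X\to Y$ for a left letter $\ell$ and $X\ell\to Y$ for a right letter. A *realisation* in a semigroup assigns subsets to the symbols and elements to the letters, so that $O\neq\emptyset$ and all clauses and moves hold as inclusions.

A realisation in a group is *rigid* if, for each move $\ell X\to Y$, we have $Y=\ell X$, the set $X$ has at least two elements, and $zX\subseteq X$ implies $z=1$. The mirror conditions are required for right letters.

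One letter may serve in many moves, so it must inhabit many types at once. The same difficulty arises for grammars with unique type assignment [21, 12], where it is handled syntactically. We use a semantic argument.

**Lemma 12** *From a move system one can compute a specification, adding only new symbols, unary clauses and a set $\mathcal N$, such that*

1. *every solution is a realisation, for a suitable choice of the letters;*
2. *every rigid realisation in a group $H$ extends to a solution over $H\times\mathbb Z$ in which all subformulae of $\mathcal N$ are inhabited.*

PROOF. We treat a left letter $\ell$; right letters are symmetric. Add symbols $X_\ell,Y_\ell$. For each move $\ell X\to Y$ add its own symbols $X^+,Y^+$ and the clauses

$$X\to X^+,\qquad X_\ell\to X^+,\qquad Y\to Y^+,\qquad Y_\ell\to Y^+.$$

These clauses imply

$$Y/X\ \subseteq\ Y^+/X\ \supseteq\ Y^+/X^+\ \subseteq\ Y^+/X_\ell\ \supseteq\ Y_\ell/X_\ell.\tag{3}$$

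The chains (3) for the moves of $\ell$ share their last type, so together they form a connected graph. Let $\mathcal Z_\ell$ be the set given by Lemma 8. Let $\mathcal N$ consist of $O$ and the members of all the $\mathcal Z_\ell$. In a solution, the types $Y/X$ for the moves of $\ell$ have a common inhabitant, which we take as $\ell$. This proves claim 1.

For claim 2, identify $H$ with $H\times\{0\}$ and put

$$X_\ell=\{(1,2),(1,3)\},\qquad Y_\ell=\ell X_\ell,\qquad X^+=X\cup X_\ell,\qquad Y^+=\ell X^+.$$

The clauses hold, and all types in (3) contain $\ell$. We show that they equal $\{\ell\}$. It is enough to check the second and the fourth. Write a member of either as $\ell z$, with $z=(h,n)$.

Suppose $zX\subseteq X\cup X_\ell$. If $n\neq0$, then $zX$ has at most one element, which is impossible. So $zX\subseteq X$, and $z=1$ by rigidity. Suppose instead that $zX_\ell\subseteq X\cup X_\ell$. Then $n+2$ and $n+3$ both lie in $\{0,2,3\}$. Hence $n=0$, and then $h=1$.

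In a group, residuals of singletons are singletons. So all subformulae of $\mathcal Z_\ell$ are inhabited. □

**Part (a).** We follow the classical reduction to the intersection of two linear languages [1]. Let the instance be $g_1,g_2:I\to\Sigma^+$, with $I$ nonempty and disjoint from $\Sigma$. The left letters are those of $\Sigma$ and the right letters those of $I$. The symbols are $O$, $S_h$, $T_h$ and $X_{h,i,w}$, where $h\in\{1,2\}$, $i\in I$, and $w$ is a possibly empty suffix of $g_h(i)$. The clauses and moves are

$$O\to T_h,\qquad S_h\to T_h,\qquad X_{h,i,g_h(i)}\to S_h,$$

$$T_h\,i\to X_{h,i,\varepsilon},\qquad a\,X_{h,i,w}\to X_{h,i,aw}\quad(aw\text{ a suffix of }g_h(i)).$$

In any realisation with $o\in O$, the set $S_h$ contains all the products

$$g_h(i_1)\cdots g_h(i_n)\,o\,i_n\cdots i_1\qquad(n\ge1).\tag{4}$$

So a match forces $S_1\cap S_2\neq\emptyset$.

If there is no match, take the free group on $\Sigma\cup I\cup\{o\}$, with $o$ a new generator. Let $O=\{o\}$, let $S_h$ consist exactly of the words (4), and put $T_h=S_h\cup\{o\}$ and $X_{h,i,w}=wT_hi$. This is a realisation with $S_1\cap S_2=\emptyset$, and every move holds with equality.

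To check rigidity, suppose $zT_h\subseteq T_h$ and $z\neq1$. Then $zo=xoy$ with $x\in\Sigma^+$ and $y\in I^+$. Hence $z^2o=xoyo^{-1}xoy$. This word is reduced and contains $o^{-1}$, so it is not in $T_h$, a contradiction. If $T_hz\subseteq T_h$ and $z\neq1$, a word of the same form arises as $oz^2$. The property passes to the translates $wT_hi$ by conjugation, and all these sets are infinite. Now apply Lemma 12.

**Part (b).** As in [15], zero tests are performed by a conjunction with a side computation. The machine has an initial state $q_0$ and a halting state $q_f$. We use left letters $a_j,d_j$ for incrementing and decrementing counter $j\in\{1,2\}$. The symbols are $O$, the states, and the auxiliary symbols occurring below. With $k=3-j$, take $O\to q_0$ and

$$O\to \mathit{Zero}_j,\qquad a_k\,\mathit{Zero}_j\to \mathit{Zero}_j,\qquad d_k\,\mathit{Zero}_j\to \mathit{Zero}_j,$$

$$a_j\,\mathit{Zero}_j\to \mathit{One}_j,\qquad d_j\,\mathit{One}_j\to \mathit{Zero}_j,\qquad \mathit{One}_j\to \mathit{Pos}_j,\qquad a_j\,\mathit{Pos}_j\to \mathit{Pos}_j.$$

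An instruction "in $q$, increment counter $j$ and go to $q'$" contributes $a_j\,q\to q'$. An instruction "in $q$, go to $q'$ if counter $j$ is zero, and otherwise decrement it and go to $q''$" contributes

$$q\wedge \mathit{Zero}_j\to q',\qquad q\wedge \mathit{Pos}_j\to \tilde q,\qquad d_j\,\tilde q\to q''.$$

Consider a commutative realisation with $o\in O$. The element $a_1^{m_1}d_1^{n_1}a_2^{m_2}d_2^{n_2}o$ lies in $\mathit{Zero}_j$ if $m_j=n_j$, and in $\mathit{Pos}_j$ if $m_j>n_j$. By induction along the run, the product of $o$ with the letters of the operations performed so far lies in the current state. So halting forces $q_f\neq\emptyset$.

If the machine does not halt, there is a realisation in $\mathbb Z^2$ with $q_f=\emptyset$. Let $a_j$ be the $j$-th unit vector, $d_j=-a_j$ and $O=\{0\}$. Let each state denote the set of counter pairs reached in it. Define $\mathit{Zero}_j$, $\mathit{One}_j$ and $\mathit{Pos}_j$ by $x_j=0$, $x_j=1$ and $x_j>0$, and put $\tilde q=q\cap \mathit{Pos}_j$.

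This realisation is not rigid, so we double the system. Take two copies $X^1,X^2$ of each symbol and two corresponding copies of each clause. Take a new start symbol, with clauses leading to $O^1$ and $O^2$. Replace each move $\ell X\to Y$, for each $\epsilon\in\{1,2\}$, by

$$X^1\wedge X^2\to M,\qquad \ell M\to M',\qquad M'\to Y^\epsilon,$$

where $M,M'$ are fresh for this move and this $\epsilon$. Put $S_\epsilon=q_f^\epsilon$.

In any realisation of the doubled system, the sets $X^1\cap X^2$ realise the original one. So halting forces $S_1\cap S_2\neq\emptyset$ in every commutative realisation.

If the machine does not halt, start from the realisation in $\mathbb Z^2$ and fix a two-element set $K\subseteq\mathbb Z^2$. In $\mathbb Z^2\times\mathbb Z$, interpret each letter $\ell$ as $(\ell,0)$ and the start symbol as the set containing only the origin. Put

$$X^\epsilon=(X\times\{0\})\cup(\mathbb Z^2\times\{\epsilon\}),\qquad M=(X\times\{0\})\cup(K\times\{\epsilon\}),\qquad M'=\ell+M.$$

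All clauses and moves hold, and $S_1\cap S_2=q_f\times\{0\}=\emptyset$. Suppose $(v,n)+M\subseteq M$. The set of last coordinates of $M$ is finite and nonempty, so $n=0$. Then $v+K\subseteq K$, so $v=0$. Hence the realisation is rigid, and Lemma 12 gives a separating solution over an abelian group. □
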